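# Rank mixing: Finite Sample False Discovery Rate Control for Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for Gaussian graphical models are often applied after each variable has been transformed towards normality. Their finite sample guarantees do not cover this step. We propose a randomized transformation, called rank mixing, that turns $n$ observations from a Gaussian copula with unknown continuous margins into nearly $n$ observations that behave like a Gaussian sample. Consider any $s$ variables whose latent correlation matrix has bounded condition number. Every event concerning these variables has its Gaussian probability, up to a relative error of order $\sqrt{s/n}\,\log^6(1/\delta)$ and an additive error $\delta\le1/n$. No sparsity is needed, and the total number $p$ of variables is arbitrary. Together with a check of the condition number, this converts every procedure with finite sample false discovery rate (FDR) control for Gaussian graphical models into one with finite sample FDR control for all nonparanormal distributions. If $p\log^{12}n=o(n)$ and the condition number is bounded, the conversion costs a vanishing fraction of the sample and of the nominal level. For $p>n$, it applies to the GGM knockoff filter after a screening step that retains all true edges. We also show that the power guarantee needs a restriction on the condition number. Our bounds contain large absolute constants, and the results are theoretical.

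## 1 Introduction

A random vector $X=(X_1,\dots,X_p)^T$ is *nonparanormal* if
$$X_j=f_j(Z_j),\quad j\in[p],\qquad Z\sim\mathcal N_p(0,\Sigma),\tag{1}$$
where the $f_j$ are unknown strictly increasing functions and $\Sigma$ is a positive definite correlation matrix (Liu, Lafferty and Wasserman, 2009). The conditional independence graph of $X$ has edge set $E=\{\{i,j\}:i\ne j,\ (\Sigma^{-1})_{ij}\ne0\}$. Given $n\ge3$ independent observations, we seek an estimator $\widehat E$ with
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}]=\mathbb E\left[\frac{|\widehat E\setminus E|}{|\widehat E|\vee1}\right]\le q\tag{2}$$
for every $\Sigma$ and all $f_1,\dots,f_p$.

For Gaussian data, there are several solutions. One can apply the procedure of Benjamini and Yekutieli (2001) to tests of partial correlations (Drton and Perlman, 2007), use conditional calibration (Fithian and Lei, 2022), or use the GGM knockoff filter of Li and Maathuis (2021), which builds on Barber and Candès (2015). All three rely on exact Gaussian distribution theory. In applications, the data are often transformed first. For instance, Li and Maathuis apply a nonparanormal transformation in their gene expression example. Data transformed with estimated margins are not Gaussian, so the guarantees no longer apply.

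The literature on model (1) has treated one statistic at a time. Liu et al. (2012), Xue and Zou (2012) and Harris and Drton (2013) prove consistency of rank-based versions of Gaussian graph estimators. Barber and Kolar (2018) give asymptotic confidence intervals under sparsity, and He et al. (2017) study asymptotic FDR control. Karamikabir and Arashi (2026) study shrinkage of the normal scores correlation matrix. For fixed $p$, efficiency theory shows that unknown margins cost no more than unknown variances (Klaassen and Wellner, 1997; Hoff, Niu and Wellner, 2014; Segers, van den Akker and Werker, 2014). We know of no result that transfers arbitrary Gaussian procedures to model (1) in growing dimension. Nor do we know of a procedure that achieves (2) with the power available for Gaussian data.

We make two contributions. The first is a reduction of the nonparanormal model to the Gaussian model. From the ranks alone, we generate a data matrix in which any $s$ well-conditioned columns are nearly indistinguishable from a Gaussian sample. Here $s$ may be as large as $n$ divided by a power of $\log n$. The comparison holds for all events at once, and it has small relative error far into the tails. It therefore applies to procedures that are discontinuous in the data, such as knockoff filters, and to the small p-values needed in multiple testing.

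The second contribution is a procedure that achieves (2). It checks the condition number, applies the reduction, and runs any valid Gaussian procedure at a slightly lower level.

The reduction rests on a general result: randomly mixing the rows of a data matrix turns Wasserstein closeness of *one row* to a Gaussian into indistinguishability of the *whole sample* from a Gaussian sample, provided that the covariances nearly agree. The proof combines Lindeberg's replacement method, Hermite expansions and hypercontractivity. Random rotations have been used for exact tests (Langsrud, 2005) and for reductions between statistical models (Brennan and Bresler, 2019). Bubeck and Ganguly (2018) prove a total variation limit theorem for Gram matrices with independent entries when $p^3$ is small relative to $n$.

Section 2 recalls the Gaussian guarantees. Section 3 introduces rank mixing, and Section 4 applies it to FDR control. Section 5 discusses limitations. All proofs are in the supplementary material.

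## 2 Recap: FDR control for Gaussian graphical models

We write $\boldsymbol Y_J$ for the columns of a matrix $\boldsymbol Y$ with indices in $J$, and $\Sigma_J$ for the corresponding principal submatrix of $\Sigma$. The condition number is $\kappa(\cdot)=\lambda_{\max}(\cdot)/\lambda_{\min}(\cdot)$. Throughout, $\boldsymbol G$ has independent $\mathcal N_p(0,\Sigma)$ rows. Multiplying $\boldsymbol G$ by a positive diagonal matrix $D$ does not change the graph.

Many proofs of FDR control split the FDP into terms that each involve few variables.

**Definition 2.1 (FDR control through a family of column sets).** Let $\mathcal J$ be a fixed family of subsets of $[p]$. A procedure $\mathcal A$ *controls the FDR at level $q$ through $\mathcal J$ at $\Sigma$* if there are functions $\Psi_J$ with values in $[0,1]$ such that
$$\mathrm{FDP}(\mathcal A(\boldsymbol Y))\le\sum_{J\in\mathcal J}\Psi_J(\boldsymbol Y_J)\quad\text{and}\quad\sum_{J\in\mathcal J}\mathbb E\,\Psi_J((\boldsymbol GD)_J)\le q$$
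for every matrix $\boldsymbol Y$ and every positive diagonal $D$. The $\Psi_J$ may depend on $\Sigma$ and on any independent randomness used by $\mathcal A$.

In the following examples, terms belonging to the same set $J$ are added and capped at one.

(a) Every procedure with finite sample FDR control for Gaussian data satisfies the definition at every $\Sigma$, with $\mathcal J=\{[p]\}$.

(b) Suppose that each node has a fixed set of candidate neighbors, for example from screening on separate data, and that this set contains its true neighbors. Run the GGM knockoff filter with each node regressed on its candidates, as suggested by Li and Maathuis (2021, Section 6). The proof of their Theorem 1 gives
$$\mathrm{FDP}\le\frac{q}{c_ap}\sum_{i=1}^p\sup_{T>0}\frac{V_i^+(T)}{a+V_i^-(T)}.$$
Here $V_i^+(T)$ and $V_i^-(T)$ count the null feature statistics of node $i$ that are at least $T$ and at most $-T$, and each supremum has expectation at most $c_a$. The $i$th term involves only node $i$ and its candidates, so $|\mathcal J|\le p$.

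(c) For the Benjamini–Yekutieli procedure with $M$ p-values $P_e$ and $H=\sum_{i\le M}1/i$,
$$\mathrm{FDP}\le\sum_{e\notin E}\frac{\mathbf 1\{P_e\le q/H\}}{1\vee\lceil P_eMH/q\rceil}.$$
Each term has expectation at most $q/M$ and involves only the columns used by $P_e$.

We compare distributions with a notion from differential privacy (Dwork et al., 2006).

**Definition 2.2 (Closeness).** Two laws $P$ and $Q$, or random elements with these laws, are *$(\varepsilon,\delta)$-close* if, for every event $A$,
$$P(A)\le e^\varepsilon Q(A)+\delta\quad\text{and}\quad Q(A)\le e^\varepsilon P(A)+\delta.$$

The same inequalities then hold for expectations of functions with values in $[0,1]$. For $\varepsilon\le1$, the total variation distance is at most $2\varepsilon+\delta$.

## 3 Rank mixing

Rank mixing has two steps. We first estimate the latent variables by normal scores, and then mix the rows of the resulting matrix. We describe the second step first, since it does not use model (1).

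### 3.1 Mixing the rows

**Algorithm 1: Mixing**

**Input:** Rows $y_1,\dots,y_N$, a further $L+1$ pools of $2k$ rows each, and an integer $m$ with $m\le N\le2^Lm$.

**Output:** A matrix with $N-1$ rows.

1. For $\ell=0,\dots,L$, group the rows of pool $\ell$ into pairs. Let $x_1,\dots,x_k$ be the differences within pairs, divided by $\sqrt2$, and set $S_\ell=k^{-1}\sum_{i=1}^kx_ix_i^T$.
2. For $\ell=0,\dots,L$ in turn, set $\beta_\ell=2^{-\ell}$ and $M_\ell=\min(2^\ell m,N)$, and update
$$y_i\leftarrow\sqrt{1-\beta_\ell}\,y_i+\sqrt{\beta_\ell}\,g_{i\ell},\qquad i\le M_\ell,$$
where the $g_{i\ell}$ are drawn independently from $\mathcal N(0,S_\ell)$.
3. Let $\boldsymbol Y$ have rows $y_1,\dots,y_N$. Return $O\boldsymbol Y$, where $O$ is a uniformly random $(N-1)\times N$ matrix with orthonormal rows orthogonal to the all-ones vector $\mathbf 1$.

We generate $g_{i\ell}$ as a combination of $x_1,\dots,x_k$ with independent $\mathcal N(0,1/k)$ weights. The whole algorithm then multiplies its input on the left by a random matrix that is independent of the data. In particular, it commutes with selecting columns and with linear maps of the variables.

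**Theorem 1 (Mixing makes nearly Gaussian rows indistinguishable from Gaussian rows).** *There are absolute constants $c_0$ and $C_0$ such that the following holds. Let the input rows of Algorithm 1 be independent copies of $A(\mu+z+d)\in\mathbb R^s$. Here $A$ is invertible, $\mu$ is fixed, $z\sim\mathcal N_s(0,I)$, and $d$ has mean zero and may depend on $z$. Suppose that, for some $\tau\ge1$, $w\in[0,1]$ and $\eta\ge0$,*
$$\mathbb E\exp(\|d\|^2/\tau)\le1+w^2,\qquad\|\mathrm{Cov}(z+d)-I\|_F\le\eta.\tag{3}$$
*Let $t\ge1$ be at least the logarithm of the number of input rows, and suppose that $m\ge c_0\tau^3t^3$ and $L+1\le3t$. If*
$$\varepsilon_0=C_0t\left(\tau^2t^2w+\sqrt N\,\eta+\sqrt m\,\|\mu\|+mt^{3/2}\sqrt{s/k}\right)\le1,$$
*then the output is $(\varepsilon_0,e^{-t}/2)$-close to a matrix with $N-1$ independent $\mathcal N_s(0,AA^T)$ rows.*

The parameter $w$ measures the distance of one row from a Gaussian vector. The main point is that it is multiplied only by powers of $\tau$ and $t$, and by no power of $N$ or $s$. The rows need not have a density.

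The intuition is as follows. After a random rotation, one non-Gaussian row among $M$ rows is spread over all of them. Its third and fourth moments then affect the likelihood ratio only at order $w/M$, and higher moments matter even less. Summing over $M\le N$ costs a logarithm. This argument needs some rows that are already Gaussian, and a little smoothness in the row being replaced. Step 2 provides both, with less noise as the number of Gaussian rows grows.

### 3.2 Estimating the margins

Fix $K\ge1$, $\gamma\in(0,1/2]$ and $t\ge\log n$. Set
$$n_0=\lfloor\gamma n/2\rfloor,\quad L=\lceil\log_2n\rceil,\quad k=\left\lfloor\frac{\gamma n}{8(L+1)}\right\rfloor,\quad m=\lceil c_0(576Kt)^3\rceil,$$
and let $N=n-n_0-2k(L+1)$ and $n'=N-1$.

**Algorithm 2: Rank mixing**

**Input:** A data matrix $\boldsymbol X\in\mathbb R^{n\times p}$ and parameters $(K,\gamma,t)$.

**Output:** A matrix $\boldsymbol X^*\in\mathbb R^{n'\times p}$.

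1. Use the first $n_0$ rows as reference rows. Form the score matrix $\widehat{\boldsymbol Z}$ with entries
$$\widehat Z_{ij}=\Phi^{-1}\left(\frac{1+|\{i'\le n_0:X_{i'j}\le X_{ij}\}|}{n_0+2}\right),\qquad i>n_0,\ j\in[p].$$
2. Divide the rows of $\widehat{\boldsymbol Z}$ into $N$ main rows and $L+1$ pools, and apply Algorithm 1.

The algorithm uses only ranks and needs $O(n^3+n^2p)$ arithmetic operations.

### 3.3 Finite sample comparison with the Gaussian model

**Theorem 2 (Reduction of the nonparanormal model to the Gaussian model).** *There is an absolute constant $C_1$ such that the following holds. Let $\boldsymbol X$ consist of $n$ independent observations from model (1), with arbitrary $p$. Let $s\ge1$, and suppose that*
$$\varepsilon=C_1\,\frac{K^3t^6}{\gamma}\sqrt{\frac sn}\le1.\tag{4}$$
*Then $n'\ge(1-\gamma)n$. Moreover, there is a random positive diagonal matrix $D$, independent of the $n'\times p$ Gaussian matrix $\boldsymbol G$, such that*
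$$\boldsymbol X^*_J\ \text{ and }\ (\boldsymbol GD)_J\ \text{ are }(\varepsilon,e^{-t})\text{-close}$$
*for every $J\subseteq[p]$ with $|J|\le s$ and $\kappa(\Sigma_J)\le K$.*

For fixed $K$ and $\gamma$, take $s=p$ and $t=\log n$. The entire matrix $\boldsymbol X^*$ is then within total variation distance $o(1)$ of a rescaled Gaussian sample whenever $p\log^{12}n=o(n)$. This gives a global, growing-dimension counterpart of the efficiency results cited in Section 1.

**Corollary 1 (Comparison of minimax risks).** *Consider any class of $p\times p$ correlation matrices with condition number at most $K$, and any loss with values in $[0,1]$ that depends on $\Sigma$ and a decision. Let $R_{\rm npn}(n)$ be the minimax risk over randomized rules in model (1). Let $R_{\rm G}(n)$ be the corresponding risk for centered Gaussian data with unknown variances. If (4) holds with $s=p$, then*
$$R_{\rm G}(n)\le R_{\rm npn}(n)\le e^\varepsilon R_{\rm G}(n')+e^{-t}.$$

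## 4 FDR control with rank mixing

### 4.1 Motivation

Theorem 2 restricts the condition number, whereas (2) must hold for every $\Sigma$. The restriction cannot simply be dropped. Two almost collinear variables can carry a common cause of the other variables in their difference, and unknown margins can hide this difference.

**Proposition 1 (Gaussian power is not attainable for all $\Sigma$).** *Fix $n$ and $p\ge4$, and let $\widehat E$ be any procedure that satisfies (2) for all nonparanormal distributions. Then there is a nonparanormal distribution under which all $\binom{p-2}2$ pairs among the first $p-2$ nodes have latent partial correlation $1/(p-2)$, but $\widehat E$ contains on average at most $q\binom p2+1$ of these pairs.*

For large fixed $p$, the procedure thus finds at most a fraction of about $q$ of these edges, however large $n$ is. With Gaussian data, the Benjamini–Yekutieli procedure finds all of them with probability tending to one as $n\to\infty$. We therefore let our procedure abstain when the data are badly conditioned.

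### 4.2 Finite sample FDR control and power guarantees

**Algorithm 3: FDR control with rank mixing**

**Input:** $(\boldsymbol X,q,K,\gamma)$, a Gaussian procedure $\mathcal A$, and a family $\mathcal J$ of column sets of size at most $s$.

**Output:** An estimated edge set $\widehat E$.

1. Set $t=\log(n|\mathcal J|)$ and define $\varepsilon$ as in (4). If $\varepsilon>1$ or $q\le1/n$, return $\emptyset$.
2. Compute $\widehat{\boldsymbol Z}$ and $\boldsymbol X^*$ by Algorithm 2.
3. If $\kappa(\widehat{\boldsymbol Z}_J^T\widehat{\boldsymbol Z}_J)>K/2$ for some $J\in\mathcal J$, return $\emptyset$.
4. Apply $\mathcal A$ to $\boldsymbol X^*$ at level $q'=e^{-\varepsilon}(q-1/n)$ and return the result.

**Theorem 3 (Finite sample FDR control for nonparanormal graphical models).** *Let $\boldsymbol X$ consist of $n$ independent observations from model (1). Suppose that, for Gaussian samples of size $n'$, the procedure in Step 4 controls the FDR at level $q'$ through $\mathcal J$ at $\Sigma$.*

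*(i) Algorithm 3 satisfies $\mathrm{FDR}\le q$, whatever the condition number of $\Sigma$.*

*(ii) Suppose that the algorithm does not stop in Step 1, and that $\kappa(\Sigma_J)\le K/4$ for all $J\in\mathcal J$. Then it reaches Step 4 with probability at least $1-1/n$.*

*(iii) If in addition $\mathcal J=\{[p]\}$, then $\widehat E$ is within total variation distance $2\varepsilon+2/n$ of the output of $\mathcal A$ at level $q'$ on $\boldsymbol GD$. In particular, their powers differ by at most $2\varepsilon+2/n$.*

To read off the cost, suppose that $\zeta=t^6\sqrt{s/n}\to0$, and choose $K=\zeta^{-1/8}$ and $\gamma=\zeta^{1/8}$. Then
$$K\to\infty,\qquad\varepsilon\to0,\qquad n'/n\to1,\qquad q'\to q.$$

In example (a), Theorem 3 gives (2) for all nonparanormal distributions. If $p\log^{12}n=o(n)$ and $\kappa(\Sigma)$ is bounded, the power is, up to $o(1)$, that of the Gaussian procedure with $(1-o(1))n$ observations at level $q-o(1)$. The matrix $D$ plays no role for procedures that are invariant to rescaling the variables.

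In example (b), $p$ may far exceed $n$. Suppose that every node has fewer than $s$ candidate neighbors, and that these include its true neighbors. The GGM knockoff filter with rank mixing then controls the graph-wise FDR, and $\zeta\to0$ as soon as $s\log^{12}(np)=o(n)$. By Theorem 2, the feature statistics of each node with a well-conditioned column set are $(\varepsilon,e^{-t})$-close to their Gaussian counterparts.

## 5 Discussion

Rank mixing reduces inference in the nonparanormal model to inference in the Gaussian model. It does not require any knowledge of how the Gaussian procedure works. Guarantees for the familywise error rate, the directional FDR or confidence regions therefore transfer through Theorem 2 as well.

The results have several limitations. The constants $c_0$ and $C_1$, which enter the algorithms, can be extracted from the proofs but are very large. At the sample sizes considered by Li and Maathuis (2021), Algorithm 3 would stop in Step 1, so we report no simulations. We have not optimized the powers of $K$ and $t$, and the case of $s$ proportional to $n$ is not covered. The margins must be continuous, which excludes counts with ties. For $p>n$, we inherit the assumptions of the Gaussian procedure, such as successful screening, and we compare only local statistics with their Gaussian counterparts.

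Two questions seem natural. One is whether ordinary normal scores, without reference rows or added noise, suffice after a random projection. The other is whether all columns can be made jointly indistinguishable from a Gaussian sample when $p$ exceeds $n$.

# SUPPLEMENTARY MATERIAL

## A Technical details

The letter $C$ denotes an absolute constant whose value may change from line to line. We choose $c_0$, $C_0$ and $C_1$ sufficiently large, in this order.

### A.1 Preliminary facts

We use the following standard results.

**(F1) Mehler's formula** (Janson, 1997). Let $z,z'$ be jointly Gaussian, each standard, with $\mathrm{Cov}(z,z')=uI$. If $f$ and $h$ are square integrable, with Hermite components $f_j$ and $h_j$ of degree $j$, then $\mathbb Ef(z)h(z')=\sum_ju^j\,\mathbb Ef_j(z)h_j(z)$.

**(F2) Hypercontractivity** (Janson, 1997). If $F$ is a polynomial of a standard Gaussian vector, with Hermite components $F_j$, then $\|F\|_{L^r}^2\le\sum_j(r-1)^j\|F_j\|_{L^2}^2$ for $r\ge2$.

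**(F3) Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015). If $Z$ is centered Gaussian with unit variances and its covariance has largest eigenvalue $\lambda$, then $\mathbb E\prod_jF_j(Z_j)\le\prod_j(\mathbb EF_j(Z_j)^\lambda)^{1/\lambda}$ for all $F_j\ge0$.

**(F4) Singular values** (Davidson and Szarek, 2001). For $k\ge s$, all singular values of a $k\times s$ standard Gaussian matrix are within $\sqrt s+x$ of $\sqrt k$, with probability at least $1-2e^{-x^2/2}$.

**Lemma A.1 (Properties of closeness).**

*(i) Closeness is preserved by applying the same Markov kernel to both laws, and by taking mixtures with the same weights. If it fails for mixture components of total weight $\delta'$, then $\delta$ increases by at most $\delta'$.*

*(ii) If consecutive laws in a finite sequence are $(\varepsilon_i,\delta_i)$-close and $\sum_i\varepsilon_i\le1$, then the first and last are $(\sum_i\varepsilon_i,\ e\sum_i\delta_i)$-close.*

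*(iii) If $|\log(dP/dQ)|\le\varepsilon$ outside a set of probability at most $\delta$ under each law, then $P$ and $Q$ are $(\varepsilon,\delta)$-close.*

*(iv) If $t\ge1$ and $x=\|b\|+\|B\|_F\le1/2$, then $\mathcal N(b,I+B)$ and $\mathcal N(0,I)$ are $(Ctx,e^{-3t})$-close.*

*Proof.* Parts (i)–(iii) follow from the definition. In (iv), the log likelihood ratio is a polynomial of degree at most two. Under either law, its mean and variance are $O(x^2)$. By (F2), its $L^{3t}$ norm is at most $Ctx$. Markov's inequality and (iii) finish the proof. ∎

For a matrix $\boldsymbol Y$, let
$$T(\boldsymbol Y)=(\boldsymbol Y^T\mathbf 1,\ \boldsymbol Y^T\boldsymbol Y).$$
This statistic is a sum over rows. Two matrices of the same size have the same value of $T$ if and only if they differ by left multiplication with an orthogonal matrix that fixes $\mathbf 1$.

### A.2 Replacing one row

**Lemma A.2 (Effect of one non-Gaussian row).** *Let $x=z+d$, where $z\sim\mathcal N_s(0,I)$ and $\mathbb E\exp(\|d\|^2/\tau)\le1+w^2$ for some $\tau\ge1$ and $w\in[0,1]$. Put $\nu=\|\mathbb Ex\|+\|\mathbb Exx^T-I\|_F$. Let $t\ge1$ and $M\ge c_0\tau^2t^3$, and suppose that*
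$$\chi:=\chi^2\big(\mathrm{law}(x)\,\|\,\mathcal N_s(0,I)\big)\le\exp\big(M/(256\tau^2)\big).$$
*Let $\boldsymbol Y$ have $M$ independent standard Gaussian rows, and obtain $\boldsymbol Y'$ by replacing the last row with an independent copy of $x$. Then $T(\boldsymbol Y)$ and $T(\boldsymbol Y')$ are $(\varepsilon_M,Ce^{-3t})$-close, provided that*
$$\varepsilon_M=C\left(\frac{t\nu}{\sqrt M}+\frac{\tau^2t^2w}{M}+e^{-3t}\right)\le1.$$

*Proof.* **Step 1: Hermite coefficients.** Let $f$ be the density of $x$ with respect to $\mathcal N_s(0,I)$, and let $\theta_j$ be the squared norm of its Hermite component of degree $j$. Then $\sum_{j\ge1}\theta_j=\chi$ and $\theta_1+\theta_2\le\nu^2$.

Put $\rho=1/(2\tau)$, and let $g$ be an independent standard Gaussian vector. By (F1), the $\chi^2$ divergence of $\sqrt\rho\,x+\sqrt{1-\rho}\,g$ from the standard Gaussian vector $\sqrt\rho\,z+\sqrt{1-\rho}\,g$ is $\sum_{j\ge1}\rho^j\theta_j$. Given $(z,d)$, both vectors are Gaussian with covariance $(1-\rho)I$. Joint convexity of the divergence therefore gives
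$$\sum_{j\ge1}\rho^j\theta_j\le\mathbb E\exp\left(\frac{\rho\|d\|^2}{1-\rho}\right)-1\le w^2.\tag{5}$$

**Step 2: Averaging over rotations.** Multiply $\boldsymbol Y'$ by a uniformly random orthogonal matrix that fixes $\mathbf 1$. This does not change $T(\boldsymbol Y')$. With respect to the law of $\boldsymbol Y$, the rotated matrix has density
$$\bar f(\boldsymbol Y)=\mathbb E_vf(\boldsymbol Y^Tv),\qquad v=M^{-1}\mathbf 1+\sqrt{1-1/M}\,\omega,$$
where $\omega$ is uniform on the unit sphere of $\mathbf 1^\perp$.

Let $v'$ be an independent copy of $v$, and let $u=v^Tv'$. By (F1), the Hermite component of $\bar f$ of degree $j$ has squared norm $\theta_j\mathbb Eu^j$. We can write $u=1/M+(1-1/M)u'$, where $u'$ is a coordinate of a uniform unit vector in $\mathbb R^{M-1}$. The variable $u'$ is symmetric, has variance $1/(M-1)$, and satisfies $\mathbb P(|u'|>x)\le2e^{-(M-1)x^2/2}$. Hence
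$$\mathbb Eu=\mathbb Eu^2=\frac1M,\qquad0\le\mathbb Eu^3\le\frac3{M^2},\qquad\mathbb E|u|^j\le\left(\frac{Cj}M\right)^{j/2}.\tag{6}$$
Since $M\ge24\tau$, we also have $\mathbb P(|u|>\rho/3)\le2\exp(-(M-1)/(128\tau^2))$.

**Step 3: High degrees.** Let $j_0=\lceil12t\rceil$. Write $\bar f-1=F+R$, where $F$ collects the degrees $1,\dots,j_0$. By (5), the sum $\sum_{j>j_0}\theta_j|u|^j$ is at most $3^{-j_0}$ when $|u|\le\rho/3$. It is always at most $\chi$. Thus, for $c_0$ large,
$$\|R\|_{L^2}^2\le3^{-j_0}+\chi\,\mathbb P(|u|>\rho/3)\le2e^{-12t}.$$
Hence $|R|\le e^{-3t}$, except with probability $2e^{-6t}$.

**Step 4: Low degrees.** By (5), $\theta_j\le(2\tau)^jw^2$. Applying (F2) with $r=6t$ and using (6), we obtain
$$\|F\|_{L^r}^2\le\frac{Ct^2\nu^2}M+\frac{C\tau^3t^3w^2}{M^2}+w^2\sum_{j=4}^{j_0}\left(\frac{C\tau^2t^2j}M\right)^{j/2}.$$
Since $M\ge c_0\tau^2t^3$, each term in the last sum is at most half the preceding one. Therefore
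$$\|F\|_{L^r}\le C\left(t\nu/\sqrt M+\tau^2t^2w/M\right).$$
By Markov's inequality, $|F|\le e\|F\|_{L^r}$, except with probability $e^{-6t}$.

It follows that $|\bar f-1|\le\varepsilon_M/2$ outside a set of Gaussian probability at most $3e^{-6t}$. Also $\|\bar f\|_{L^2}\le2$. By the Cauchy–Schwarz inequality, the exceptional set has probability at most $Ce^{-3t}$ under the density $\bar f$. Parts (iii) and (i) of Lemma A.1 complete the proof. ∎

### A.3 Proof of Theorem 1

The algorithm commutes with linear maps, so we may take $A=I$. Let $\boldsymbol Y^{(\ell)}$ consist of the first $M_\ell$ rows after round $\ell$ of Step 2. We show inductively that $T(\boldsymbol Y^{(\ell)})$ is close to the same statistic of $M_\ell$ independent $\mathcal N(\mu,I)$ rows.

The added noise is invariant under rotations of the rows. For $\ell\ge1$, the conditional law of $T(\boldsymbol Y^{(\ell)})$ given $\boldsymbol Y^{(\ell-1)}$ therefore depends only on $T(\boldsymbol Y^{(\ell-1)})$. The new rows and pool $\ell$ are independent of $\boldsymbol Y^{(\ell-1)}$. By Lemma A.1(i) and (ii), we may thus analyze round $\ell$ as if the first $M_{\ell-1}$ rows were independent $\mathcal N(\mu,I)$, and add the errors at the end. Each comparison below has additive error at most $Ce^{-3t}$. We call its parameter $\varepsilon$ its *cost*.

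Fix $\ell$ and write $\beta=\beta_\ell$, $\alpha=\sqrt{1-\beta}$, $M=M_\ell$ and $S=S_\ell$. Note that $\beta M\le m$.

**Step 1: A good event for the pool.** Each normalized difference in the pool has the form $\tilde z+\tilde d$, where $\tilde z$ is standard Gaussian and $\mathbb E\exp(\|\tilde d\|^2/\tau)\le4$. Let $S^\circ$ be defined like $S$, but from the vectors $\tilde z$.

The matrix $S-S^\circ$ is an average of $k$ independent copies of $\tilde z\tilde d^T+\tilde d\tilde z^T+\tilde d\tilde d^T$. By (3), its mean has Frobenius norm at most $\eta$. For $r\ge2$, the Frobenius norm of one copy has $L^r$ norm at most $C\tau r\sqrt s$. By symmetrization and Khintchine's inequality in Hilbert space, centering and averaging multiply this bound by at most $C\sqrt{r/k}$. We take $r=3t$ and use (F4). Except with probability $Ce^{-3t}$,
$$\|S-S^\circ\|_F\le\sigma:=\eta+C\tau t^{3/2}\sqrt{s/k},\qquad S^\circ\succeq I/4,\qquad S\succeq I/8.\tag{7}$$
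Here we used that $\varepsilon_0\le1$ forces $\sigma\le1/8$ and $k\ge100(s+t)$. In Steps 2 and 3, we condition on the pool, including the vectors $\tilde z$, and assume (7).

**Step 2: Replacing the new rows.** Put $V=(1-\beta)I+\beta S$. If $\ell=0$, all $M$ rows are already independent $\mathcal N(\alpha\mu,V)$. If $\ell\ge1$, this holds for the first $M_{\ell-1}$ rows. We replace the rows $i=M_{\ell-1}+1,\dots,M$, in this order, by rows with this law. Since $T$ is a sum over conditionally independent rows, the replacement of row $i$ can be analyzed on the first $i$ rows alone.

We first replace $d$ in row $i$ by $\bar d=d\,\mathbf 1\{\|d\|^2\le12\tau t\}$. By (3), this changes the row with probability at most $2e^{-12t}$. Let $d'=d-\bar d$. Since $\mathbb E\|d\|^4\le2\tau^2$, the Cauchy–Schwarz inequality gives $\mathbb E\|d'\|^2\le2\tau e^{-6t}$. Moreover,
$$(z+d)(z+d)^T-(z+\bar d)(z+\bar d)^T=zd'^T+d'z^T+d'd'^T,$$
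and $\|\mathbb Ezd'^T\|_F^2\le\mathbb E\|d'\|^2$ by Bessel's inequality. The truncation therefore changes the mean and the second moment matrix by at most $C\tau e^{-3t}$, in Euclidean and Frobenius norm respectively.

Now subtract $\alpha\mu$ from every row and multiply by $V^{-1/2}$. This acts bijectively on $T$. The first $i-1$ rows become standard Gaussian, and row $i$ becomes
$$x=V^{-1/2}(\alpha z+\sqrt\beta\,g)+\alpha V^{-1/2}\bar d,\qquad g\sim\mathcal N(0,S).$$
The first summand is standard Gaussian, and $\|\alpha V^{-1/2}\|_{\rm op}\le1$. Thus $x$ satisfies the moment condition of Lemma A.2, with $\nu\le\eta+C\tau e^{-3t}$.

To bound $\chi$, we condition on $(z,d)$ and use joint convexity and (7):
$$\chi\le\mathbb E\exp(\bar d^TS^{-1}\bar d/\beta)\le\exp(96\tau t/\beta).$$
New rows exist only if $M_{\ell-1}=2^{\ell-1}m$, and then $1/\beta\le2i/m$. Since $m\ge c_0\tau^3t^3$, we get $\chi\le\exp(i/(256\tau^2))$. Lemma A.2 applies with $i$ rows, so replacing row $i$ costs at most
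$$C\left(\frac{t(\eta+\tau e^{-3t})}{\sqrt i}+\frac{\tau^2t^2w}i+e^{-3t}\right).\tag{8}$$

**Step 3: Replacing the pool.** The $M$ rows are now independent $\mathcal N(\alpha\mu,V)$. Replace $V$ by $V^\circ=(1-\beta)I+\beta S^\circ\succeq I/4$. After whitening, the covariance of all $Ms$ entries changes by at most $4\sqrt M\beta\sigma$ in Frobenius norm. By Lemma A.1(iv), the cost is at most $Ct\sqrt{m\beta}\,\sigma$.

**Step 4: Averaging over the Gaussian pool.** We remove the conditioning by Lemma A.1(i). Apart from its mean, the matrix of rows has the law of
$$\alpha\boldsymbol W+\sqrt\beta\,\Gamma\widetilde{\boldsymbol Z}.$$
The three matrices are independent. The matrices $\boldsymbol W\in\mathbb R^{M\times s}$ and $\widetilde{\boldsymbol Z}\in\mathbb R^{k\times s}$ are standard Gaussian, and $\Gamma\in\mathbb R^{M\times k}$ has independent $\mathcal N(0,1/k)$ entries.

Now condition on $\Gamma$. The $s$ *columns* are independent $\mathcal N_M(0,I+\beta\Theta)$, where $\Theta=\Gamma\Gamma^T-I$. By Bernstein's inequality and $M\le e^t$, all entries of $\Theta$ are at most $C\sqrt{t/k}$ in absolute value, except with probability $e^{-3t}$. In that case $\sqrt s\,\beta\|\Theta\|_F\le Cm\sqrt{st/k}$. By Lemma A.1(iv), passing to independent $\mathcal N(\alpha\mu,I)$ rows costs at most $Ctm\sqrt{st/k}$.

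Finally, moving the mean from $\alpha\mu$ to $\mu$ costs at most $Ct\sqrt M(1-\alpha)\|\mu\|\le Ct\sqrt{m\beta}\,\|\mu\|$. This completes round $\ell$.

**Step 5: Adding the errors.** Each $i\le N$ occurs in (8) at most once. Since $\tau t\le m\le N\le e^t$, these costs sum to at most
$$C(t\sqrt N\,\eta+\tau^2t^3w+e^{-t}).$$
Since $\sum_\ell\sqrt{\beta_\ell}\le4$ and $L+1\le3t$, the other costs sum to at most
$$Ct\left(\sqrt m\,(\sigma+\|\mu\|)+mt^{3/2}\sqrt{s/k}\right).$$
Using $\tau\le\sqrt m$, $m\le N$ and $k\le e^t$, the total is at most $\varepsilon_0$ for $C_0$ large. The assumption $\varepsilon_0\le1$ also ensures the smallness conditions in Lemmas A.1 and A.2.

There are at most $Ce^t$ comparisons. The total additive error is therefore at most $Ce^{-2t}\le e^{-t}/2$, because $e^t\ge N\ge c_0$.

Given $\boldsymbol Y^{(L)}$, the law of the output depends only on $T(\boldsymbol Y^{(L)})$. Applied to $N$ independent $\mathcal N(\mu,I)$ rows, Step 3 of Algorithm 1 returns $N-1$ independent $\mathcal N(0,I)$ rows. Lemma A.1(i) completes the proof. ∎

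### A.4 Proofs of Theorem 2 and Corollary 1

For $C_1$ large, (4) implies
$$n_0\ge\gamma n/4,\quad L+1\le3t,\quad k\ge\gamma n/(48t),\quad m\le N,\quad n'\ge(1-\gamma)n.$$
The scores depend only on ranks. We can therefore write $\widehat Z_{ij}=Z_{ij}+r_j(Z_{ij})$, where the function $r_j$ is determined by the latent reference rows.

**Lemma A.3 (Accuracy of the scores).** *Let $\psi=Ct^2/n_0$ for a sufficiently large absolute constant $C$. For every $\Sigma$ and every $j$, with probability at least $1-e^{-4t}$,*
$$\int\exp(r_j(z)^2/16)\,d\Phi(z)\le1+\psi.\tag{9}$$

*Proof.* Put $u=\Phi(z)$ and $\lambda=n_0u$. Let $B(u)$ count the latent reference values in column $j$ that are at most $z$, and define
$$\xi=\frac{B(u)+1}{n_0u},\qquad\xi'=\frac{n_0-B(u)+1}{n_0(1-u)}.$$
The logits of $\Phi(z+r_j(z))$ and $\Phi(z)$ differ in absolute value by $\Lambda=|\log\xi-\log\xi'|$. The derivative of $\operatorname{logit}\Phi(x)$ is at least $\max(1/2,|x|)$, by Mills' inequality and $\Phi(1-\Phi)\le1/4$. Hence $r_j(z)^2\le4\min(\Lambda^2,\Lambda)$, and
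$$\exp(r_j(z)^2/16)-1\le\tfrac14\Lambda^2e^{\Lambda/4}\le h(\xi)+h(\xi'),$$
where $h(x)=(\log x)^2\max(x,1/x)^{1/2}$.

Apply Bernstein's inequality at the points $u=i/n_0$, and use the monotonicity of $B$. With probability at least $1-e^{-4t}/2$,
$$|B(u)-\lambda|\le C(\sqrt{\lambda t}+t)\quad\text{for all }u\in(0,1).$$
Work on this event, and let $C'$ be a large constant. If $\lambda\ge C't$, then $|\xi-1|\le C\sqrt{t/\lambda}\le1/2$, so $h(\xi)\le Ct/\lambda$. If $\lambda<C't$, then $1/\lambda\le\xi\le Ct/\lambda$, so $h(\xi)\le C((t/\lambda)^{3/4}+\lambda^{3/4})$. Integrating gives
$$\int_0^1h(\xi)\,du\le C(t\log n_0+t^{7/4})/n_0\le Ct^2/n_0.$$
The term $h(\xi')$ is treated symmetrically. ∎

*Proof of Theorem 2.* Condition on the reference rows. Define
$$a_j=\int r_j\,d\Phi,\qquad b_j=\int zr_j(z)\,d\Phi(z).$$
Let $D_{jj}=1+b_j$ if $|b_j|\le1/2$, and let $D_{jj}=1$ otherwise. Take $\boldsymbol G$ independent of the reference rows.

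Fix $J$. Since $s\le n\le e^t$, inequality (9) holds for all $j\in J$, except with probability $e^{-3t}$. Assume that it does. By (4), we may take $s\psi\le1/64$. Then $a_j^2+b_j^2\le\int r_j^2\,d\Phi\le16\psi\le1/4$, and
$$\frac{z+r_j(z)}{D_{jj}}=\frac{a_j}{D_{jj}}+z+e_j(z),\qquad e_j(z)=\frac{r_j(z)-a_j-b_jz}{D_{jj}}.$$
The function $e_j$ is orthogonal to $1$ and $z$, and $\int e_j^2\,d\Phi\le64\psi$. The rows of $\widehat{\boldsymbol Z}_J$ are thus independent copies of $A(\mu+z+d)$, where
$$A=D_J\Sigma_J^{1/2},\quad\mu=\Sigma_J^{-1/2}(a_j/D_{jj})_{j\in J},\quad z=\Sigma_J^{-1/2}Z_J,\quad d=\Sigma_J^{-1/2}(e_j(Z_j))_{j\in J}.$$

We verify the conditions of Theorem 1. Let $\lambda_{\min}\le1\le\lambda_{\max}$ be the extreme eigenvalues of $\Sigma_J$. First, $1/\lambda_{\min}\le K$ gives $\|\mu\|^2\le64Ks\psi$.

Second, $e_j(z)^2\le12(r_j(z)^2+a_j^2+b_j^2z^2)$. Convexity and (9) give
$$\int e^{e_j^2/576}\,d\Phi\le\frac13\int\left(e^{r_j^2/16}+e^{a_j^2/16}+e^{b_j^2z^2/16}\right)d\Phi\le1+2\psi.$$
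With $\tau=576K$, (F3) yields
$$\mathbb E\exp(\|d\|^2/\tau)\le\mathbb E\prod_{j\in J}\exp\left(\frac{e_j(Z_j)^2}{576\lambda_{\max}}\right)\le e^{2s\psi}\le1+4s\psi.$$
We can therefore take $w=2\sqrt{s\psi}$.

Third, (F1) shows that $\mathrm{Cov}(Z_i,e_j(Z_j))=0$ and $|\mathrm{Cov}(e_i(Z_i),e_j(Z_j))|\le64\psi|\Sigma_{ij}|$. Hence
$$\|\mathrm{Cov}(z+d)-I\|_F\le64\psi\|\Sigma_J\|_F/\lambda_{\min}\le64K\psi\sqrt s=:\eta.$$

Since $\psi\le Ct^2/(\gamma n)$, substitution gives
$$\varepsilon_0\le C\sqrt{\frac sn}\left(\frac{K^2t^4}{\sqrt\gamma}+\frac{Kt^3}\gamma+\frac{K^2t^{7/2}}{\sqrt\gamma}+\frac{K^3t^6}{\sqrt\gamma}\right)\le\varepsilon.$$
By Theorem 1, the matrices $\boldsymbol X_J^*$ and $(\boldsymbol GD)_J$ are conditionally $(\varepsilon,e^{-t}/2)$-close. Averaging over the reference rows adds at most $e^{-3t}\le e^{-t}/2$ to the additive error. ∎

*Proof of Corollary 1.* The Gaussian model with unknown variances is a submodel of (1), which gives the first inequality. For the second, apply any Gaussian decision rule to $\boldsymbol X^*$ and use Theorem 2 with $J=[p]$. Given $D$, the matrix $\boldsymbol GD$ is a sample from the Gaussian model. ∎

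### A.5 Proof of Proposition 1

Let $H_0,H_1,W_1,\dots,W_{p-1}$ be independent standard Gaussian variables. For $\theta\in(0,1)$ and $b\in\{0,1\}$, define model $b$ by
$$Z_j=\frac{H_0+W_j}{\sqrt2}\quad(j\le p-2),\qquad Z_{p-1}=W_{p-1},\qquad Z_p=\sqrt{1-\theta^2}\,Z_{p-1}+\theta H_b.$$
Let $Q$ be the set of pairs among the first $p-2$ nodes. In model 0, the last two variables determine $H_0$, so $Q$ contains no edges. In model 1, the first $p-2$ variables are independent of the last two and have covariance $(I+\mathbf 1\mathbf 1^T)/2$. Every pair in $Q$ then has partial correlation $1/(p-2)$.

Let $f_j$ be the identity for $j<p$. For $h>0$, draw the strictly increasing function
$$f_p(z)=z+\lfloor z/h\rfloor+U_{\lfloor z/h\rfloor},$$
where the $U_c$, $c\in\mathbb Z$, are independent and uniform on $[0,1]$. Let $P_b$ be the law of the data in model $b$, averaged over $f_p$. Let $P_*$ be the law obtained by using $f_p(Z_{p-1})$ as the last variable. It is the same in both models.

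Consider the event that the $n$ values $Z_{i,p-1}$ lie in distinct intervals $[ch,(c+1)h)$, and that each $Z_{ip}$ lies in the same interval as $Z_{i,p-1}$. On this event, and given the latent variables, the conditional laws under $P_b$ and $P_*$ differ by shifts of independent uniform variables. Their total variation distance is at most $\sum_i|Z_{ip}-Z_{i,p-1}|$. Taking first $h$ and then $\theta$ small, we can make the total variation distance between $P_0$ and $P_1$ at most $1/\binom p2$.

In model 0, we have $\mathrm{FDP}\ge|\widehat E\cap Q|/\binom p2$, so $\mathbb E_{P_0}|\widehat E\cap Q|\le q\binom p2$. Hence $\mathbb E_{P_1}|\widehat E\cap Q|\le q\binom p2+1$. The same bound must hold in model 1 for at least one realization of $f_p$. ∎

### A.6 Proof of Theorem 3

If the algorithm stops in Step 1, its FDR is zero. We may therefore assume that (4) holds and that $q>1/n$.

We first analyze the check in Step 3 for a fixed $J\in\mathcal J$ and arbitrary $\Sigma$. Let $n_1=n-n_0$, and let $\boldsymbol Z$ contain the $n_1$ latent rows that are not reference rows. Given (9), Markov's inequality shows that
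$$\sum_{i>n_0}r_j(Z_{ij})^2\le16(n_1\psi+4t),$$
except with probability $e^{-4t}$. We sum over $j\in J$ and use Lemma A.3, (4) and (F4). For $C_1$ large, both of the following hold with probability at least $1-e^{-t}$:

- $\|\widehat{\boldsymbol Z}_J-\boldsymbol Z_J\|_F\le0.05\sqrt{n_1/K}$;
- all singular values of $\boldsymbol Z_J\Sigma_J^{-1/2}/\sqrt{n_1}$ lie in $[0.95,1.05]$.

Work on this event, and let $\lambda_{\min}$ and $\lambda_{\max}\ge1$ be the extreme eigenvalues of $\Sigma_J$. The largest singular value of $\widehat{\boldsymbol Z}_J/\sqrt{n_1}$ lies between $0.9\sqrt{\lambda_{\max}}$ and $1.1\sqrt{\lambda_{\max}}$.

If $\kappa(\Sigma_J)>K$, the smallest singular value is at most $1.1\sqrt{\lambda_{\max}/K}$, so
$$\kappa(\widehat{\boldsymbol Z}_J^T\widehat{\boldsymbol Z}_J)\ge(0.9/1.1)^2K>K/2.$$
If $\kappa(\Sigma_J)\le K/4$, the smallest singular value is at least $0.9\sqrt{\lambda_{\min}}$, so
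$$\kappa(\widehat{\boldsymbol Z}_J^T\widehat{\boldsymbol Z}_J)\le(1.1/0.9)^2K/4<K/2.$$

**(i)** Suppose that $\kappa(\Sigma_J)>K$ for some $J\in\mathcal J$. The algorithm then reaches Step 4 with probability at most $e^{-t}\le1/n<q$, and this bounds the FDR.

Otherwise, Theorem 2 applies to every $J\in\mathcal J$. Returning the empty set can only lower the FDP. By Definition 2.1, applied conditionally on $D$,
$$\mathrm{FDR}\le\sum_{J\in\mathcal J}\mathbb E\,\Psi_J(\boldsymbol X_J^*)\le e^\varepsilon\sum_{J\in\mathcal J}\mathbb E\,\Psi_J((\boldsymbol GD)_J)+|\mathcal J|e^{-t}\le e^\varepsilon q'+\frac1n=q.$$

**(ii)** By a union bound, the algorithm stops in Step 3 with probability at most $|\mathcal J|e^{-t}=1/n$.

**(iii)** By (ii), $\widehat E=\mathcal A(\boldsymbol X^*)$, except with probability $1/n$. By Theorem 2, the total variation distance between $\boldsymbol X^*$ and $\boldsymbol GD$ is at most $2\varepsilon+1/n$. Applying $\mathcal A$ cannot increase this distance. ∎
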